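# One Potential for One-Step Escaping: A Short Proof of the GOSE Runtime Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Zou and Gu (2017) showed that their method GOSE finds an approximate local minimum while searching for negative curvature at most once per visit to the small gradient region. They proved runtime bounds separately for deterministic, stochastic and finite-sum objectives. We give one short proof of all three bounds. A scalar inequality handles the escape step and shows that its sign need not be estimated. A nonnegative potential, stopped at the first oracle error, counts all iterations. We prove the variance reduction estimate directly. For the deterministic bound we also analyze elementary subroutines, so that it can be checked without any outside convergence theorem.

## 1 Introduction

Our subject is the problem

$$\min_{x\in\mathbb R^d} f(x), \tag{1.1}$$

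for a smooth, possibly nonconvex $f$. A point $x$ is an $(\epsilon,\epsilon_H)$-*second-order stationary point* if

$$\|\nabla f(x)\|\le\epsilon \quad\text{and}\quad \lambda_{\min}(\nabla^2 f(x))\ge-\epsilon_H. \tag{1.2}$$

Yu, Zou and Gu (2017), henceforth YZG, find such points by gradient descent with one-step escaping (GOSE). The method uses a first-order routine where the gradient is large, and takes one negative curvature step where it is small. That step leaves the small gradient region, so the number of curvature searches is at most the number $N_\epsilon$ of visits to the region. Their main result is the resulting runtime bound, stated for three settings as their Theorems 4.5, 5.7 and 6.5.

The original analysis has an escape lemma and a counting argument for each setting. In the stochastic setting it also controls an estimated sign, converts high-probability decrease into expected decrease, and solves coupled inequalities for two iteration counts. How much of this is necessary? We show that two short lemmas do the work in every setting.

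**Our Contributions**

- Both properties of the escape step follow by integrating one scalar inequality. The argument covers sampled gradients without change.
- One potential gives all three runtime bounds. In the two sampled settings the success probability rises from $1/3$ to $2/3$, and the stochastic hypothesis $\epsilon\le\epsilon_H^{3/2}$ is not needed.
- No lemma proved by YZG is used. We prove the variance reduction estimate that they cite, and we show that one energy inequality can replace both subroutines cited in the deterministic case.

Section 2 discusses earlier work and Section 3 fixes the assumptions. Sections 4–6 treat the three settings, and Section 7 concludes. Proofs are in the appendices. Where the original statements suppress a constant or a hypothesis, we say how we read them.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbb 1\{\cdot\}$ is an indicator. $\widetilde O(\cdot)$ hides logarithmic factors. Runtime counts function, gradient and Hessian-vector evaluations, each of unit cost (the unit $\mathbb T_g$ of YZG). Result numbers without attribution refer to this paper.

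## 2 Related Work

The algorithms, the runtime bounds and the principle of one-step escape are due to YZG. So is the device of charging the last descent step before a search to that search. We know of no other proof of their three theorems.

### 2.1 Deterministic Setting

YZG use the guarded accelerated method GN-AGD of Carmon et al. (2017), together with the Lanczos method or Neon2 (Allen-Zhu and Li, 2017). Analyzing a curvature step along a line is standard; see Lemma 1 of Carmon et al.

Our replacement for GN-AGD is a fixed-parameter version of the heavy-ball method of Marumo and Takeda (2023), which builds on the restarted methods of Li and Lin (2022). Unit momentum, the trapezoidal estimate and the gradient bound at the averaged point are taken from Marumo and Takeda. Orvieto (2026) also reads the trapezoidal error as the change in a discrete energy. Momentum recurrences were used to find negative curvature by Xu et al. (2017) and in Neon2.

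### 2.2 Stochastic Setting

The descent routine here is SCSG (Lei et al., 2017). Lemma 5.2 is a conditional form of their Theorem 3.1. Its proof combines their geometric telescoping with the potential of Reddi et al. (2016).

Supermartingale bounds on stopping times are well known. The closest use is by Li and Wright (2023), who choose the sign of the curvature step at random and obtain decrease in expectation. Under the hypotheses of GOSE, either sign gives decrease surely.

### 2.3 Finite-Sum Setting

Curvature searches for finite sums are given by Garber et al. (2016) and Allen-Zhu and Li (2017). Zhou et al. (2018) combine the same two-branch loop with a different variance reduction method.

Table 1 compares the ingredients of the two proofs.

Table 1: Ingredients of the original proof and of ours.

| Ingredient | YZG | This paper |
|---|---|---|
| Escape step | Separate Taylor estimates, step size intervals, concentration for the sign | One scalar inequality |
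| Iteration count | Three arguments | One potential |
| Failed searches | Their damage is bounded and averaged | The count stops |
| SCSG epoch | Cited | Proved |
| Deterministic subroutines | Cited | Cited, or replaced and proved |
| Sampled searches, vector tail bound | Cited | Cited |

## 3 Preliminary Definitions

**Definition 3.1** (Smoothness). A function is $(L,\rho)$-*smooth* if its gradient is $L$-Lipschitz and its Hessian is $\rho$-Lipschitz.

Throughout, $f$ is $(L,\rho)$-smooth and $f(x_0)-\inf f\le\Delta_f$ with $0<\Delta_f<\infty$. We take $\epsilon_H\le L$, since otherwise the curvature condition in (1.2) is vacuous. As in YZG, $c_1\ge1$ is a constant and $\epsilon\le\epsilon_H^2/(16c_1\rho)$. Put

$$\eta=\frac{\epsilon_H}{2c_1\rho},\qquad D=\frac{\epsilon_H\eta^2}{24}=\frac{\epsilon_H^3}{96c_1^2\rho^2}.$$

These assumptions give

$$\rho\eta\le\frac{\epsilon_H}{2},\qquad \epsilon\le\frac{\epsilon_H\eta}{8},\qquad \epsilon^2\le\frac38\epsilon_HD\le LD. \tag{3.1}$$

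**Definition 3.2** (Visits). A *visit* is a maximal block of consecutive iterates in $\{x:\|\nabla f(x)\|\le\epsilon\}$. Let $N_\epsilon$ be the number of visits, and let

$$N_*=\min\{1+\rho^2\Delta_f/\epsilon_H^3,\ N_\epsilon\}.$$

YZG suppress the additive $1$. It pays for the final search, which is made however small $\Delta_f$ is.

**Definition 3.3** (Curvature Search). A *search* at $x$ returns $\bot$ or a unit vector $\widehat v$. The answer $\bot$ is correct if $\lambda_{\min}(\nabla^2f(x))\ge-\epsilon_H$. The answer $\widehat v$ is correct if $\widehat v^\top\nabla^2f(x)\widehat v\le-\epsilon_H/2$.

GOSE calls the search as a black box. Any implementation with the following costs will do.

**Lemma 3.4** (Allen-Zhu and Li, 2017, Theorems 3, 1 and 5; for (c) see also Garber et al., 2016). For every $\delta'\in(0,1)$ there is a search that is correct with probability at least $1-\delta'$. Its cost, with polylogarithmic dependence on $d/\delta'$, is

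- (a) $\widetilde O(\sqrt{L/\epsilon_H})$, given exact gradients;
- (b) $\widetilde O(L^2/\epsilon_H^2)$, if $f$ is an expectation of $(L,\rho)$-smooth functions;
- (c) $\widetilde O(n+n^{3/4}\sqrt{L/\epsilon_H})$, if $f$ is an average of $n$ such functions.

## 4 Deterministic Nonconvex Optimization

We state the algorithm and the two main lemmas in a form that also covers Sections 5 and 6.

### 4.1 Key Idea

**Small gradient region:** Over a step of length $\eta$, negative curvature lowers the directional derivative by at least $2\epsilon$. A slope that starts below $\epsilon$ therefore ends below $-\epsilon$. The function value falls as well, even if the step starts uphill.

**Large gradient region:** A descent step that ends at a small gradient may gain nothing, or even lose a small amount $s$. We add $s$ to the potential at every large gradient point, which pays for this loss in advance. An escape step gains $D$, so it can restore this deposit whenever $s\le D/2$.

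### 4.2 Algorithm

Let $g_k$ estimate $\nabla f(x_k)$. The threshold $\theta$ and the error tolerance $\kappa$ are $(\theta,\kappa)=(\epsilon,0)$ for exact gradients and $(\theta,\kappa)=(\epsilon/2,\epsilon/8)$ for sampled gradients.

> **Algorithm 1** (GOSE). For $k=0,1,\dots$:
>
> 1. Compute $g_k$.
> 2. If $\|g_k\|>\theta$, take a *descent step* $x_{k+1}=\mathrm{Descent}(x_k,g_k)$.
> 3. Otherwise search at $x_k$. If the answer is $\bot$, return $x_k$. If it is $\widehat v$, take an *escape step* $x_{k+1}=x_k+\eta v$ with $v=\pm\widehat v$.

With exact gradients, the sign is chosen so that $\langle\nabla f(x_k),v\rangle\le0$. With sampled gradients it is arbitrary. Iteration $k$ is *faulty* if $\|g_k-\nabla f(x_k)\|>\kappa$ or its search answers incorrectly. Let

$$\mathcal U=\{x:\|\nabla f(x)\|>\theta-\kappa\}.$$

**Definition 4.1.** Let $G>0$ and $s\ge0$. Descent is a $(G,s)$-*routine* if, whenever $x\in\mathcal U$ and $\|g-\nabla f(x)\|\le\kappa$, its output $x^+$ satisfies

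$$\mathbb E\big[f(x^+)+(G+s)\,\mathbb 1\{x^+\in\mathcal U\}\big]\le f(x)+s. \tag{4.1}$$

The expectation is over the fresh randomness used by the routine.

In the deterministic setting $g_k=\nabla f(x_k)$, and YZG call GN-AGD. That method repeats a memoryless outer pass until the gradient norm is at most $\epsilon$. Taking Descent to be one pass therefore reproduces their algorithm, with the same $N_\epsilon$. We use the proximal parameter $\alpha=2\sqrt{\rho\epsilon}$, for which the rate they quote is proved; their pseudocode writes it as $\epsilon^{1/2}$.

**Lemma 4.2** (Carmon et al., 2017, Algorithm 3, Lemma 2 and (18)). A pass from $x$ never increases $f$. It lowers $f$ by at least $\epsilon^{3/2}/(10\sqrt\rho)$ unless its output has gradient norm at most $\epsilon$. If $f(x)-\inf f\le\Delta_f$, it costs $\widetilde O(L^{1/2}(\rho\epsilon)^{-1/4})$.

### 4.3 Runtime Analysis

**Lemma 4.3** (Escape). Let $v$ be a unit vector with $v^\top\nabla^2f(x)v\le-\epsilon_H/2$ and $\langle\nabla f(x),v\rangle<\epsilon$. Then

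$$\|\nabla f(x+\eta v)\|>\epsilon\qquad\text{and}\qquad f(x+\eta v)\le f(x)-D.$$

**Lemma 4.4** (Counting). Let Descent be a $(G,s)$-routine with $s\le D/2$. Put $\Lambda=6(\Delta_f+s)$, and fix an integer $K\ge2+\Lambda/G+4\Lambda/D$. Suppose each iteration, given the past, is faulty with probability at most $\delta/K$.

Then, with probability at least $5/6-\delta$, Algorithm 1 returns a point satisfying (1.2) within $K$ iterations, after

$$N\le\min\{1+2\Lambda/D,\ N_\epsilon\}=O(N_*)\ \text{ searches and at most }\ \Lambda/G+N\ \text{ descent steps.}$$

If Descent is deterministic, the probability is at least $1-\delta$.

**Theorem 4.5** (YZG, Theorem 4.5). Let $\delta\in(0,1)$. Run the deterministic algorithm with search error probability $\delta/K$, for a suitable $K=O(1+L\Delta_f/\epsilon^2)$. With probability at least $1-\delta$, it returns an $(\epsilon,\epsilon_H)$-second-order stationary point in runtime

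$$\widetilde O\left(\frac{\Delta_fL^{1/2}\rho^{1/4}}{\epsilon^{7/4}}+\Big(\frac{L^{1/2}}{(\rho\epsilon)^{1/4}}+\frac{L^{1/2}}{\epsilon_H^{1/2}}\Big)N_*\right).$$

Lemmas 3.4(a) and 4.2 describe the particular subroutines chosen by YZG. The next result is not needed for their theorem. It shows that the bound can also be reached without those two citations.

**Proposition 4.6.** The heavy-ball recurrence with unit momentum provides

- (a) a deterministic $(G,s)$-routine of cost $O(L^{1/2}(\rho\epsilon)^{-1/4})$, with $G=\Theta(\epsilon^{3/2}/\sqrt\rho)$ and $s\le\min\{7G,D/2\}$;
- (b) a search with error probability at most $\delta'$ that uses $\widetilde O(\sqrt{L/\epsilon_H})$ Hessian-vector products.

Theorem 4.5 holds with these subroutines as well.

## 5 Stochastic Nonconvex Optimization

Now let $f(x)=\mathbb E_\xi F(x;\xi)$, where every $F(\cdot;\xi)$ is $(L,\rho)$-smooth.

### 5.1 Algorithm

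The estimate $g_k$ averages $B$ fresh stochastic gradients. Descent$(x,g)$ is one SCSG epoch with mini-batch size $b\le B$. Put

$$m=\frac Bb,\qquad q=\frac m{m+1},\qquad \gamma=\frac1{6Lm^{2/3}},\qquad \tau=m\gamma.$$

Starting from $y_0=x$, the epoch iterates

$$y_{t+1}=y_t-\gamma\big(\nabla f_{\mathcal I_t}(y_t)-\nabla f_{\mathcal I_t}(x)+g\big),$$

where $f_{\mathcal I_t}$ averages $b$ fresh samples. It outputs $x^+=y_T$, where $T$ is independent and $\Pr(T=t)=(1-q)q^t$ for $t\ge0$.

This is Algorithm 4 of YZG. They choose the escape sign with an extra mini-batch, whose cost they include in that of the search. Our analysis allows this rule, and also allows the extra batch to be dropped.

### 5.2 Runtime Analysis

**Assumption 5.1.** The gradient noise is sub-Gaussian in norm: for all $x$ and $p\ge1$,

$$\big(\mathbb E\|\nabla F(x;\xi)-\nabla f(x)\|^p\big)^{1/p}\le\sigma\sqrt p.$$

Write $\mathcal H^*=\max\{2\sigma^2,\epsilon^2\}$. The maximum reflects the fact that a batch contains at least one sample.

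**Lemma 5.2** (One Epoch). Fix $x$ and $g$. For any $m\ge1$ and any step size $0<\gamma\le1/(3Lm^{2/3})$, with $\tau=m\gamma$,

$$\mathbb E\Big[f(x^+)+\frac\tau2\|\nabla f(x^+)\|^2\Big]\le f(x)+\frac\tau2\|g-\nabla f(x)\|^2.$$

Moreover, for any $K\ge1$, the epoch costs at most $4B\log(12K)$ except with probability $1/(12K)$.

**Theorem 5.3** (YZG, Theorem 5.7). Under Assumption 5.1, take

$$K=\Big\lceil\frac{600L\Delta_f}{\epsilon^2}\Big\rceil+15,\qquad B=\Big\lceil\frac{C\mathcal H^*\log K}{\epsilon^2}\Big\rceil,\qquad b=\Big\lceil B\Big(\frac{\epsilon^2}{LD}\Big)^3\Big\rceil, \tag{5.1}$$

where $C$ is a large absolute constant. Give each search error probability $1/(24K)$. With probability at least $2/3$, the algorithm returns an $(\epsilon,\epsilon_H)$-second-order stationary point in runtime

$$\widetilde O\left(\frac{L\Delta_f\mathcal H^{*2/3}}{\epsilon^{10/3}}+\frac{\rho^2\Delta_f\mathcal H^*}{\epsilon_H^3\epsilon^2}+\Big(\frac{\mathcal H^*}{\epsilon^2}+\frac{L^2}{\epsilon_H^2}\Big)N_*\right).$$

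**Remark 5.4.** Up to rounding, these are the batch sizes of YZG: $B=\widetilde O(\mathcal H^*/\epsilon^2)$ and $b=\widetilde O(\rho^6\mathcal H^*\epsilon^4/(L^3\epsilon_H^9))$. By (3.1), $b\le B$ holds without their further hypothesis $\epsilon\le\epsilon_H^{3/2}$.

## 6 Finite-Sum Nonconvex Optimization

Finally, let $f=\frac1n\sum_{i=1}^nf_i$. As in the subroutine guarantees quoted by YZG, each $f_i$ is $(L,\rho)$-smooth.

### 6.1 Algorithm

Use $g_k=\nabla f(x_k)$ and the epoch of Section 5.1 with $B=n$ and $b=1$, so that $\gamma=1/(6Ln^{2/3})$.

Algorithm 6 of YZG prints this step size without the constant. The theorem of Lei et al. that they invoke requires a constant of at most $1/3$, so we restore it. Our argument works for any fixed constant in $(0,1/3]$, after adjusting $K$. We make no claim for the constant $1$.

### 6.2 Runtime Analysis

**Theorem 6.1** (YZG, Theorem 6.5). Take $K$ as in (5.1), and give each search error probability $1/(12K)$. With probability at least $2/3$, the algorithm returns an $(\epsilon,\epsilon_H)$-second-order stationary point in runtime

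$$\widetilde O\left(\frac{L\Delta_fn^{2/3}}{\epsilon^2}+\Big(n+\frac{n^{3/4}L^{1/2}}{\epsilon_H^{1/2}}\Big)N_*\right).$$

## 7 Conclusions and Future Work

The three GOSE bounds follow from one escape inequality and one potential. To analyze another descent routine, it is enough to check (4.1) with $s\le D/2$. It would be useful to have analyses of the sampled curvature searches that are as short as the deterministic one in Appendix A.4.

## A Proofs for Deterministic Nonconvex Optimization

### A.1 Proof of Lemma 4.3

Let $\phi(t)=f(x+tv)$. By (3.1), $\phi'(0)<\epsilon_H\eta/8$, and for $t\ge0$,

$$\phi''(t)\le-\frac{\epsilon_H}2+\rho t\le-\frac{\epsilon_H}2\Big(1-\frac t\eta\Big).$$

Integrating once and twice gives

$$\phi'(\eta)<\epsilon_H\eta\Big(\frac18-\frac14\Big)\le-\epsilon,\qquad \phi(\eta)-\phi(0)\le\epsilon_H\eta^2\Big(\frac18-\frac16\Big)=-D.$$

Since $\|\nabla f(x+\eta v)\|\ge|\phi'(\eta)|$, both claims follow. ∎

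### A.2 Proof of Lemma 4.4

In an iteration without a fault, a descent step starts in $\mathcal U$, and a search takes place where $\|\nabla f\|\le\theta+\kappa\le\epsilon$. An escape step then satisfies the hypotheses of Lemma 4.3: its initial slope is at most $0$ with exact gradients and at most $5\epsilon/8$ with sampled ones.

Define the potential

$$V(x)=f(x)-\inf f+s\,\mathbb 1\{x\in\mathcal U\}\ \ge0.$$

Let $R_k=G$ if iteration $k$ is a descent step ending in $\mathcal U$, let $R_k=D/2$ if it is an escape step, and let $R_k=0$ otherwise. Every step without a fault satisfies

$$V(x_{k+1})+R_k\le V(x_k)$$

in conditional expectation. For a descent step this is (4.1). For an escape step it holds surely, because $f$ falls by at least $D$ and the indicator term rises by at most $s\le D/2$.

Let $I_k$ indicate that none of the iterations $0,\dots,k$ is faulty or returns, and set $I_{-1}=1$. The value of $I_k$ is known before Descent draws its randomness in iteration $k$. Since $V\ge0$,

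$$\mathbb E\big[I_k(V(x_{k+1})+R_k)\big]\le\mathbb E[I_kV(x_k)]\le\mathbb E[I_{k-1}V(x_k)],$$

where a term with a zero indicator is read as zero. Summing gives $\mathbb E\sum_{k<K}I_kR_k\le\Delta_f+s$. By Markov's inequality, $\sum_{k<K}I_kR_k\le\Lambda$ with probability at least $5/6$. If Descent is deterministic, the same summation works without expectations and this bound is certain. Also, with probability at least $1-\delta$, none of the first $K$ iterations is faulty.

Suppose both events occur. Then the first $K$ iterations contain $P\le\Lambda/G$ descent steps ending in $\mathcal U$ and $Q\le2\Lambda/D$ escape steps. Any other descent step is followed by a search, unless it is the last of the $K$ iterations. If the algorithm had not returned, we would have $K\le P+2Q+1<K$. So it returns, after $N=Q+1$ searches and at most $P+N$ descent steps. The output satisfies (1.2) because the last iteration has no fault.

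Finally, each search occurs during a visit and ends that visit, by returning or by Lemma 4.3. Hence $N\le N_\epsilon$. ∎

### A.3 Proof of Theorem 4.5

By Lemma 4.2, a pass is a deterministic $(G,0)$-routine with $G=\epsilon^{3/2}/(10\sqrt\rho)$. Both $1/G$ and $1/D$ are $O(L/\epsilon^2)$, so Lemma 4.4 applies with the stated $K$. With probability at least $1-\delta$, there are $O(N_*)$ searches and $O(\Delta_f\sqrt\rho\,\epsilon^{-3/2}+N_*)$ passes.

On a run without faults $f$ never increases, so each pass costs $\widetilde O(L^{1/2}(\rho\epsilon)^{-1/4})$. Each search costs $\widetilde O(\sqrt{L/\epsilon_H})$. Multiplying the counts by the costs gives the bound. ∎

### A.4 Proof of Proposition 4.6

Here we write $\rho$ for $c_1\rho$, which is also a Lipschitz constant of the Hessian. For an $(L,\rho)$-smooth function $h$, the error bound for the trapezoidal rule reads

$$h(y)\le h(z)+\tfrac12\langle\nabla h(y)+\nabla h(z),y-z\rangle+\tfrac\rho{12}\|y-z\|^3. \tag{A.1}$$

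Consider the recurrence

$$p_{-1}=0,\qquad p_t=p_{t-1}-\nabla h(z_t)/L,\qquad z_{t+1}=z_t+p_t,$$

with energy $E_t=h(z_t)+\frac L2\langle p_{t-1},p_t\rangle$. Since $\nabla h(z_t)=L(p_{t-1}-p_t)$, inequality (A.1) gives $E_{t+1}\le E_t+\frac\rho{12}\|p_t\|^3$. The Lipschitz gradient gives $h(z_{t+1})\le h(z_t)+L\langle p_{t-1},p_t\rangle-\frac L2\|p_t\|^2$. Together,

$$\frac{h(z_t)+h(z_{t+1})}2+\frac L4\|p_t\|^2\le E_t\le h(z_0)+\frac\rho{12}\sum_{j<t}\|p_j\|^3. \tag{A.2}$$

**(a)** Take $h=f$ and $z_0=x$, and set

$$J=\lfloor L^{1/2}(\rho\epsilon)^{-1/4}\rfloor\ge2,\qquad r=\frac{\epsilon J}{2L},\qquad G=\frac{Lr^2}5,\qquad s=\frac{4Lr^2}3.$$

Then $\rho J^3r\le L/2$ and $G=\Theta(\epsilon^{3/2}/\sqrt\rho)$. Also $s\le\epsilon^{3/2}/(3\sqrt\rho)\le D/2$, because $\epsilon_H\ge4\sqrt{\rho\epsilon}$.

If $\|p_t\|>r$ for some $t<J$, take the first such $t$ and output whichever of $z_t,z_{t+1}$ has the smaller value. By (A.2), $f$ falls by at least $Lr^2(\frac14-\frac1{24})\ge G$. So (4.1) holds.

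Otherwise output $\bar z=\frac1J\sum_{t<J}z_t$, which is within $Jr$ of each of these $z_t$. Expand $\nabla f(z_t)$ about $\bar z$ and average. The linear terms cancel and $\sum_{t<J}\nabla f(z_t)=-Lp_{J-1}$, so

$$\|\nabla f(\bar z)\|\le\frac{Lr}J+\frac\rho2(Jr)^2\le\frac58\epsilon.$$

Thus $\bar z\notin\mathcal U$, and it remains to show $f(\bar z)\le f(x)+s$. The bound on $E_t$ gives $f(z_t)\le f(x)+\frac{13}{24}Lr^2$ for $t<J$. Summation by parts gives

$$\sum_{t<J}\langle\nabla f(z_t),\bar z-z_t\rangle=L\langle p_{J-1},z_{J-1}-\bar z\rangle-L\sum_{t<J-1}\|p_t\|^2\le LJr^2.$$

Average (A.1) over $z=z_t$ with $y=\bar z$. The terms containing $\nabla f(\bar z)$ cancel, leaving

$$f(\bar z)\le f(x)+\Big(\frac{13}{24}+\frac12+\frac1{24}\Big)Lr^2\le f(x)+s.$$

**(b)** Take $h(z)=\frac12z^\top(\nabla^2f(x)+\frac{\epsilon_H}2I)z$, which is $(2L,0)$-smooth. Run the recurrence with $2L$ in place of $L$, from a uniformly random unit vector $z_0$, for $J$ steps, with $J$ now chosen as below. If some $h(z_t)<0$, return $z_t/\|z_t\|$, which is a correct answer. Otherwise return $\bot$. In that case (A.2) and $h(z_0)\le L$ give $\|p_t\|\le\sqrt2$ for $t<J$, so $\|z_J\|\le1+2J$.

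Suppose $\nabla^2f(x)$ has an eigenvalue below $-\epsilon_H$. The component $a_t$ of $z_t$ along a corresponding unit eigenvector satisfies

$$a_{t+1}=(2+\mu)a_t-a_{t-1},\qquad a_{-1}=a_0,\qquad \mu>\epsilon_H/(4L).$$

Define $\omega>0$ by $2\cosh\omega=2+\mu$, so that $e^\omega\ge1+\sqrt\mu$. Then

$$|a_J|=|a_0|\frac{\cosh((J+\frac12)\omega)}{\cosh(\omega/2)}\ge\frac{|a_0|}2(1+\sqrt\mu)^J.$$

A coordinate of a uniform unit vector satisfies $|a_0|\ge\delta'/\sqrt d$ with probability at least $1-\delta'$. Choose $J=\lceil C\sqrt{L/\epsilon_H}\log(2dL/(\delta'\epsilon_H))\rceil$ with $C$ a large absolute constant. On this event $|a_J|>1+2J$, so the search does not return $\bot$.

Since $s\le7G$, the counts in Appendix A.3 hold for these subroutines too. ∎

## B Proofs for Stochastic Nonconvex Optimization

### B.1 Proof of Lemma 5.2

Shift $f$ so that $\inf f=0$, and let the recursion run for all $t$. Each $y_t$ is bounded, so the expectations at each fixed $t$ are finite. Write

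$$e=g-\nabla f(x),\qquad u=y_t-x,\qquad w=\nabla f(y_t)+e.$$

Given $y_t$, the update direction has mean $w$ and variance at most $L^2\|u\|^2$. Use the Lipschitz gradient, the bound $L\gamma\le1/3$, and the identity $2\langle\nabla f(y_t),w\rangle=\|\nabla f(y_t)\|^2+\|w\|^2-\|e\|^2$. These give

$$\mathbb E[f(y_{t+1})\mid y_t]\le f(y_t)-\frac\gamma2\big(\|\nabla f(y_t)\|^2-\|e\|^2\big)-\frac\gamma3\|w\|^2+\frac{L^3\gamma^2}2\|u\|^2.$$

Young's inequality gives

$$\mathbb E[\|y_{t+1}-x\|^2\mid y_t]\le\Big(1+\frac1{2m}+L^2\gamma^2\Big)\|u\|^2+3m\gamma^2\|w\|^2.$$

Add $\lambda=1/(9m\gamma)$ times the second inequality to the first. The terms in $\|w\|^2$ cancel. The coefficient of $\|u\|^2$ is at most $\lambda(1+1/m)$, because $L^3\gamma^2/2\le\lambda/(6m)$ and $L^2\gamma^2\le1/(9m)$. Put

$$\Phi_t=\mathbb E\big[f(y_t)+\lambda\|y_t-x\|^2\big],\qquad A_t=\mathbb E\big[f(y_t)+\tfrac\tau2\|\nabla f(y_t)\|^2\big].$$

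We have shown $\Phi_{t+1}\le(1+\frac1m)\Phi_t-\frac1m(A_t-\frac\tau2\|e\|^2)$. Multiplying by $q^{t+1}$ yields

$$(1-q)q^t\big(A_t-\tfrac\tau2\|e\|^2\big)\le q^t\Phi_t-q^{t+1}\Phi_{t+1}.$$

Sum over $t\ge0$. Since $\Phi_t\ge0$ and $\Phi_0=f(x)$, the first claim follows.

The second claim holds because the cost is $2bT$, while $\Pr(T\ge t)\le\exp(-t/(m+1))$ and $b(m+1)\le2B$. ∎

### B.2 Proof of Theorem 5.3

We use a standard tail bound (Juditsky and Nemirovski, 2008, Theorem 2.1). Suppose $Z_1,\dots,Z_B$ are independent centered Euclidean vectors with $\mathbb E\exp(\|Z_i\|^2/\nu^2)\le\exp(1)$. Then their average has norm $O(\nu\sqrt{\log(2/\delta')/B})$ with probability at least $1-\delta'$.

Expanding the exponential shows that Assumption 5.1 gives this condition with $\nu=4\sigma$. So our choice of $B$ ensures $\|g_k-\nabla f(x_k)\|\le\epsilon/8$ except with probability $1/(24K)$. Each iteration is therefore faulty with probability at most $1/(12K)$.

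Here $\mathcal U=\{\|\nabla f\|>3\epsilon/8\}$. By Lemma 5.2, an epoch is a $(G,s)$-routine with

$$s=\frac\tau2\Big(\frac\epsilon8\Big)^2,\qquad G=8s,\qquad\text{where }\tau=\frac{m^{1/3}}{6L}.$$

The choice of $b$ gives $1\le m^{1/3}\le LD/\epsilon^2$. Hence $s\le D/2$ and $G\ge\epsilon^2/(96L)$. Together with $D\ge\epsilon^2/L$, this shows that $K$ is large enough for Lemma 4.4.

Apply that lemma with $\delta=1/12$, and apply the cost bound of Lemma 5.2 to the first $K$ iterations. With probability at least $\frac56-\frac1{12}-\frac1{12}=\frac23$, the output satisfies (1.2) and the runtime is

$$\widetilde O\Big(\frac{B\Delta_f}G+\Big(B+\frac{L^2}{\epsilon_H^2}\Big)N_*\Big).$$

Since $b^{1/3}\le1+B^{1/3}\epsilon^2/(LD)$,

$$\frac BG=\frac{96LB^{2/3}b^{1/3}}{\epsilon^2}\le96\Big(\frac{LB^{2/3}}{\epsilon^2}+\frac BD\Big).$$

Substituting the values of $B$ and $D$ gives the bound. ∎

## C Proofs for Finite-Sum Nonconvex Optimization

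### C.1 Proof of Theorem 6.1

Now $g=\nabla f(x)$ and $\mathcal U=\{\|\nabla f\|>\epsilon\}$. By Lemma 5.2, an epoch is a $(G,0)$-routine with $G=\tau\epsilon^2/2=n^{1/3}\epsilon^2/(12L)$, so $K$ is again large enough.

Apply Lemma 4.4 with $\delta=1/12$ and the cost bound of Lemma 5.2. With probability at least $2/3$, the output satisfies (1.2) after $O(N_*)$ searches and $O(L\Delta_f/(n^{1/3}\epsilon^2)+N_*)$ epochs, each epoch costing $\widetilde O(n)$. Adding the search cost from Lemma 3.4(c) gives the bound. ∎
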